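\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,booktabs,graphicx,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\mr}{\mathrm}
\newcommand{\bs}{\boldsymbol}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}

\title{\bf lfHPR: A Tight Trade-off between Feedback Rounds and Linear Rates for Restarted Distributed Halpern Peaceman--Rachford Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restarts make the distributed Halpern Peaceman--Rachford (dHPR) method converge linearly under an error bound, but an adaptive restart test needs a network-wide norm. This paper determines how often such feedback is needed. We fix the penalty parameter, assume an error bound with an unknown constant $\mu$, and consider schemes that combine dHPR steps linearly and adapt their coefficients to the data in at most $q$ rounds. With a budget of $k$ steps, the best residual reduction that can be guaranteed for all $\mu$ is $\exp(-\Theta(\mu k/L_{q+1}(k)))$, where $L_j$ is the $j$-fold iterated logarithm, truncated below at one. Hence $\log^*k+O(1)$ rounds are necessary and sufficient to match, up to a constant in the exponent, the rate available when $\mu$ is known. To match it at every step up to $k$, the number is $\Theta(\log k)$. Without feedback, a single summability condition characterizes the guarantees that deterministic schemes can attain. The upper bounds hold for every nonexpansive map with an error bound. The lower bounds on rounds hold for randomized schemes, already on high-dimensional convex problems with two agents.
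\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a network of $N$ agents that cooperate to solve the distributed optimization problem (DOP)
\begin{equation}\label{eq:dop}
\min_{x\in\mb R^p}\quad\sum_{i=1}^N f_i(A_ix)+r_i(x).
\end{equation}
Only agent $i$ knows the matrix $A_i\in\mb R^{m_i\times p}$ and the proper closed convex functions $f_i$ and $r_i$, which may be non-smooth. Feng, Sun, Yuan and Zhang \cite{feng} proposed the dHPR method for \eqref{eq:dop}. It applies the Halpern iteration \cite{halpern,lieder} to a Peaceman--Rachford (PR) map that needs only communication between neighbors, and its Karush--Kuhn--Tucker (KKT) residual is $O(1/k)$.

The high accuracies reported in \cite{feng} are obtained with restart and penalty update strategies modeled on centralized solvers \cite{hprlp}. These strategies are not analyzed there, and they raise a difficulty that is specific to networks. A centralized restart rule monitors the norm of a residual. In a network, each such test is a sum over all agents followed by a common decision, which is the kind of coordination that a decentralized method is meant to avoid. We therefore ask:
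\begin{quote}
\emph{How many times must the agents inspect their joint progress to obtain the linear rate of well-tuned restarts?}
\end{quote}

Suppose that the fixed-point residual is at least $\mu$ times the distance to the solution set. If $\mu$ is known, restarting every $\lceil4/\mu\rceil$ steps gives the rate $e^{-c\mu k}$ without any test. If $\mu$ is unknown, adaptive rules recover this rate by monitoring a measure of progress throughout the run \cite{applegate,luyang,liu2026}. Other parameter-free methods also rely on observed norms or function values \cite{roulet,renegar,wu2026,trandinh}. At the other extreme, a predetermined sequence of restart periods can be used at a logarithmic cost. This idea is due to Luby, Sinclair and Zuckerman \cite{luby} for Las Vegas algorithms, and Fercoq and Qu \cite{fercoq} used it for accelerated coordinate descent.

The oracle lower bounds for fixed-point problems \cite{diakonikolas,park} allow unlimited feedback, so they do not separate these two approaches. Arjevani and Shamir \cite{arjevani} used polynomials to study smooth minimization methods with predetermined coefficients, including the case of unknown strong convexity. For linear systems, $s$-step Krylov methods \cite{sstep} group many inner products into one round. We are not aware of a result that determines the best rate for a given number of feedback rounds on nonlinear problems. Table~\ref{tab:rates} summarizes the comparison. There, $L_j(k)$ is the $j$-fold iterated logarithm defined in \eqref{eq:L}.

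\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{
\begin{tabular}{lcccc}
\toprule
\textbf{Algorithm}&\textbf{Needs $\mu$}&\textbf{Feedback rounds}&\textbf{Rate}&\textbf{Matching lower bound}\\
\midrule
dHPR without restarts \cite{feng}&no&$0$&$O(1/k)$&\\
Fixed restart period \cite{luyang,liu2026}&yes&$0$&$\exp(-c\mu k)$&\\
Adaptive restarts \cite{luyang,liu2026}&no&$O(k)$&$\exp(-c\mu k)$&\\
\textbf{lfHPR, budget $k$}&no&$q$&$\exp(-c\mu k/L_{q+1}(k))$&Theorem~\ref{thm:lower}(a)\\
\textbf{lfHPR, every $t\le k$}&no&$q$&$\exp\big(-c\mu t/(1+\frac{\log_2k}{q+1})\big)$&Theorem~\ref{thm:lower}(b)\\
\bottomrule
\end{tabular}}
\caption{Residual bounds. The linear rates assume an error bound with constant $\mu$. The lower bounds concern the schemes of Definition~\ref{def:scheme}.}
\label{tab:rates}
\end{table}

We answer the question for a fixed penalty parameter and for schemes whose iterates are linear combinations of earlier dHPR steps. This class contains all restart, relaxation, momentum and extrapolation rules with scalar coefficients. The results are as follows.
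\begin{enumerate}
\item \textbf{A low-feedback HPR method (lfHPR).} It keeps the $O(1/k)$ KKT residual on every problem with a KKT point. Under an error bound with unknown $\mu$, it reaches $e^{-c\mu k}$ at a prescribed step $k$ using only $\log^*k$ rounds. For any other number of rounds, it attains the rates in Table~\ref{tab:rates}.
\item \textbf{Matching lower bounds for every number of rounds.} No scheme in the class improves these exponents by more than an absolute factor for all $\mu$. This holds even if the scheme is randomized and sees its entire history in each round. Thus the required number of rounds is $\log^*k+O(1)$ for a fixed budget, and $\Theta(\log k)$ for a guarantee at all steps.
\item \textbf{All guarantees attainable without feedback.} For deterministic schemes, we characterize them by one summability condition. For example, the rate $\exp(-c\mu k/\ln^\gamma(1/\mu))$ is attainable for all $k$ and all small $\mu$ if and only if $\gamma>1$.
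\end{enumerate}

The lower bounds start from an inequality for polynomials, of the same type as the logarithmic-integral condition of Ivanov and Totik \cite{ivanov}. Polynomials alone cannot handle feedback, because one round suffices on affine problems (Remark~\ref{rmk:affine}). The main new ingredient is a nonlinear gate that lets the iteration advance only at accurate query points. A cascade of such gates allows us to eliminate the rounds one at a time. Round elimination is known to produce iterated logarithms in other settings, such as best-arm identification \cite{agarwal}. Finally, Fitzpatrick's function \cite{fitzpatrick} turns the cascade into a convex instance of \eqref{eq:dop}.

Section~\ref{sec:prob} describes the dHPR map and the feedback model. Section~\ref{sec:method} presents lfHPR and the main theorems. Section~\ref{sec:hard} constructs the worst-case instances, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

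\vspace{1em}
\noindent\textbf{Notations.}
We write $f^*$, $\partial f$ and $\prox_f$ for the conjugate, the subdifferential and the proximal mapping of $f$. For a positive semidefinite matrix $\mc M$, let $\|u\|_{\mc M}=\langle u,\mc Mu\rangle^{1/2}$, and let $\dist_{\mc M}$ be the associated distance. The $m$-th coordinate of a vector $b$ is $b[m]$. We put $\ln^\pm t=\max\{0,\pm\ln t\}$. For $k\ge1$, define
\begin{equation}\label{eq:L}
L_0(k)=k,\qquad L_{j+1}(k)=\max\{1,\log_2L_j(k)\},\qquad\log^*k=\min\{j:L_j(k)=1\}.
\end{equation}

\section{Problem Formulation}\label{sec:prob}

This section recalls the setting of \cite{feng} and defines the schemes that we compare.

\subsection{The Communication Graph and the KKT System}

\begin{assumption}\label{ass:graph}
The communication graph is undirected and connected. Its weight matrix $W$ is symmetric and doubly stochastic, and is positive exactly on the edges and the diagonal.
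\end{assumption}

Bold letters stack the variables of all agents. Let $\bs A$ be the block diagonal matrix with blocks $A_i$, let $\bs U=\sqrt{I-W}\otimes I_p$, and put $f(\bs y)=\sum_if_i(y_i)$ and $r(\bs x)=\sum_ir_i(x_i)$. On the space $\mc U$ of primal-dual points $\bs u=(\bs z,\bs w,\bs v,\bs x)$, the KKT operator and the KKT residual of \eqref{eq:dop} are
\[
\mc K\bs u=\begin{pmatrix}\partial f^*(\bs z)-\bs A\bs x\\-\bs U\bs x\\\partial r^*(\bs v)-\bs x\\\bs A^\top\bs z+\bs U\bs w+\bs v\end{pmatrix},
\qquad
\mc R(\bs u)=\begin{pmatrix}\prox_f(\bs z+\bs A\bs x)-\bs A\bs x\\\bs U\bs x\\\prox_r(\bs v+\bs x)-\bs x\\\bs A^\top\bs z+\bs U\bs w+\bs v\end{pmatrix}.
\]

\begin{assumption}\label{ass:kkt}
The set $\mc U^*=\{\bs u:\bs0\in\mc K\bs u\}$ is nonempty.
\end{assumption}

\subsection{The dHPR Map and the Error Bound}

Fix positive numbers $\sigma$, $\lambda_U\ge1-\lambda_{\min}(W)$ and $\lambda_A^i\ge\|A_i\|^2$. Given $\bs u$, one step of \cite[Alg.~3]{feng} computes $\bar{\bs u}=(\bar{\bs z},\bar{\bs w},\bar{\bs v},\bar{\bs x})$ by
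\begin{equation}\label{eq:step}
\begin{aligned}
&\phi(\bs u)=\bs x-\sigma(\bs A^\top\bs z+\bs U\bs w),\qquad\bar{\bs x}=\prox_{\sigma r}(\phi(\bs u)),\qquad\bar{\bs v}=(\phi(\bs u)-\bar{\bs x})/\sigma,\\
&\bs w'=\bs w+\tfrac1{\sigma\lambda_U}\bs U(2\bar{\bs x}-\bs x),\\
&\bar z_i=\prox_{f_i^*/(\sigma\lambda_A^i)}\Big(z_i+\tfrac1{\sigma\lambda_A^i}A_i\big(2\bar{\bs x}-\bs x-\sigma\bs U(\bs w'-\bs w)\big)_i\Big),\\
&\bar{\bs w}=\bs w'+\tfrac1{\lambda_U}\bs U\bs A^\top(\bs z-\bar{\bs z}).
\end{aligned}
\end{equation}
The agents store $\bs s=\bs U\bs w$ in place of $\bs w$, so a step takes two exchanges between neighbors. Define the positive semidefinite matrix $\mc M$ by
\begin{equation}\label{eq:M}
\begin{aligned}
\|\bs u\|_{\mc M}^2={}&\frac1\sigma\|\phi(\bs u)\|^2+\sigma\sum_i\big(\lambda_A^i\|z_i\|^2-\|A_i^\top z_i\|^2\big)\\
&+\sigma\big(\lambda_U\|\bs w\|^2-\|\bs U\bs w\|^2\big)+\frac\sigma{\lambda_U}\|\bs U\bs A^\top\bs z\|^2.
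\end{aligned}
\end{equation}
The \emph{dHPR map} and its \emph{residual} are
\[
\mc F\bs u=2\bar{\bs u}-\bs u,\qquad g(\bs u)=\|\bs u-\mc F\bs u\|_{\mc M}.
\]
The following facts underlie \cite{sun,feng}. Appendix~\ref{app:aux} includes a short verification.

\begin{proposition}\label{pro:map}
Under Assumptions~\ref{ass:graph}--\ref{ass:kkt}, the map $\mc F$ is nonexpansive in $\|\cdot\|_{\mc M}$ and fixes each point of $\mc U^*$. Moreover, $\|\mc R(\bar{\bs u})\|\le\frac12\|\mc M\|^{1/2}g(\bs u)$ for all $\bs u$.
\end{proposition}

For a starting point $\bs u^0$, put $R_0=\dist_{\mc M}(\bs u^0,\mc U^*)$ and
\[
\mc B=\{\bs u:\|\bs u-\bs u^*\|_{\mc M}\le\|\bs u^0-\bs u^*\|_{\mc M}\text{ for all }\bs u^*\in\mc U^*\}.
\]

\begin{assumption}\label{ass:eb}
For some $\mu\in(0,1]$, we have $\mu\dist_{\mc M}(\bs u,\mc U^*)\le g(\bs u)$ for all $\bs u\in\mc B$.
\end{assumption}

An instance satisfying Assumptions~\ref{ass:graph}--\ref{ass:eb} is called \emph{$\mu$-sharp}.

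\begin{remark}[KKT error bounds]
Suppose that $\dist(\bar{\bs u},\mc U^*)\le\theta\|\mc R(\bar{\bs u})\|$ for all $\bs u\in\mc B$. The triangle inequality and Proposition~\ref{pro:map} then give Assumption~\ref{ass:eb} with $\mu=\min\{1,2/(1+\theta\|\mc M\|)\}$. These points $\bar{\bs u}$ form a bounded set, because $\bar{\bs u}$ is a continuous function of $\mc M\bs u$. A piecewise affine map with a zero has an error bound on each bounded set \cite{robinson}. Hence $\theta$ exists when all $f_i$ and $r_i$ are piecewise linear-quadratic, as in the LASSO. Its value is usually unknown.
\end{remark}

\subsection{Schemes and Feedback Rounds}

\begin{definition}\label{def:scheme}
At each time $t\ge1$, a \emph{scheme} forms a query point $\bs u^t$ and a reported point $\tilde{\bs u}^t$,
\begin{equation}\label{eq:scheme}
\bs u^t=\bs u^0-\sum_{s<t}h_{t,s}(\bs u^s-\mc F\bs u^s),\qquad
\tilde{\bs u}^t=\bs u^0-\sum_{s<t}\tilde h_{t,s}(\bs u^s-\mc F\bs u^s),
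\end{equation}
with real coefficients. A \emph{feedback round} at time $t$ reveals all vectors $\bs u^s$ and $\mc F\bs u^s$ with $s<t$, together with their $\mc M$-inner products. The coefficients at time $t$ are functions of a random seed and of the rounds held at times at most $t$. Whether a round is held at time $t$ is a function of the seed and of the earlier rounds.
\end{definition}

A scheme may know the graph, the dimensions and the parameters in \eqref{eq:step}. Its memory and its computation within a round are unlimited. Between rounds, all agents know the coefficients and can run \eqref{eq:scheme} by exchanges with their neighbors. The model does not cover changes of $\sigma$, or methods in which each agent chooses its own coefficients from local data.

\section{lfHPR: A low-feedback HPR method}\label{sec:method}

We describe the algorithm, state the upper and lower bounds, and then explain how the agents carry out a round.

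\subsection{lfHPR}

An \emph{epoch} of length $n$ replaces the current point $\bs y^0\in\mc U$ by $\bs y^n$, where
\begin{equation}\label{eq:halpern}
\bs y^{m+1}=\frac1{m+2}\bs y^0+\frac{m+1}{m+2}\mc F\bs y^m.
\end{equation}

\begin{lemma}\label{lem:epoch}
Under Assumptions~\ref{ass:graph}--\ref{ass:kkt}, if $\bs y^0\in\mc B$, then for all $n\ge0$ we have $\bs y^n\in\mc B$ and
\[
g(\bs y^n)\le\min\Big\{g(\bs y^0),\ \frac{2\dist_{\mc M}(\bs y^0,\mc U^*)}{n+1}\Big\}.
\]
In particular, on a $\mu$-sharp instance, $g(\bs y^n)\le g(\bs y^0)/2$ whenever $n\ge4/\mu$.
\end{lemma}

The second term in the minimum is Lieder's bound \cite{lieder}. The first shows that an epoch of the wrong length never undoes earlier progress. We can therefore try several lengths in succession on one sequence of iterates.

Algorithm~\ref{alg:lf} runs in phases of doubling length. It keeps a base period $2^d$ and assigns to the period $2^{d+i}$ the weight
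\[
\omega_i=\frac{\ell}{(\ell+i)(\ell+i+1)},\qquad\sum_{i\ge0}\omega_i=1.
\]
The integer $\ell\ge1$ controls how widely the effort is spread. A feedback round discards the periods that have been shown to be too short. We write $\bs u^k$ for the current point after $k$ evaluations of $\mc F$, and report $\tilde{\bs u}^k=\bs u^k$.

\begin{algorithm}[ht]
\caption{lfHPR: A low-feedback HPR method for solving the DOP \eqref{eq:dop}}
\label{alg:lf}
\begin{algorithmic}[1]
\Require A point $\bs u^0$, an integer $\ell\ge1$, and a set $\mc J$ of phases with feedback. Set $d=0$.
\For{phase $j=0,1,\ldots$}
 \For{batch $i=0,1,\ldots,j$}
  \State Run $n_{j,i}=\lfloor\omega_i2^{j-d-i}\rfloor$ epochs of length $2^{d+i}$.
 \EndFor
 \State Run one closing epoch, so that the phase has exactly $2^{j+1}$ steps.
 \If{$j\in\mc J$}
  \State Hold a round. Find the first batch $i_j$ with $g(\text{end})\le2^{-n_{j,i_j}}g(\text{start})$.
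  \State $d\gets d+i_j$.
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The batches of phase $j$ use at most $2^j$ steps, so the closing epoch has length at least $2^j$. Batch $j$ is empty and passes the test in Line~7. Hence $i_j$ exists and $i_j\le j$.

\begin{remark}[Why few rounds suffice]
Initially about $\log k$ periods are plausible. Trying all of them loses only a polylogarithmic factor in the exponent. The progress so obtained is already sufficient for every $\mu$ that is smaller than the observed one by more than this factor. After one round, only $O(\log\log k)$ periods remain relevant, and the argument repeats.
\end{remark}

\subsection{Convergence Analysis}

The proofs of the results in this subsection are in Appendix~\ref{app:main}. We begin with the guarantees of lfHPR.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:graph}--\ref{ass:kkt} hold. For any $\ell$ and $\mc J$, and all $k\ge1$, Algorithm~\ref{alg:lf} satisfies $g(\bs u^k)\le16R_0/k$. If the instance is $\mu$-sharp, the following also hold.
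\begin{enumerate}
\item[(a)] \textbf{Fixed budget.} Given $k\ge2$ and $q\ge0$, let $J$ be the last phase completed by time $k$. Choose $\ell=\lceil3L_{q+1}(k)\rceil$ and $\mc J=\{j\ge0:J-q\le j<J\}$. Then at most $q$ rounds are held, and
\[
g(\bs u^k)\le2^{\,1-\mu k/(1536L_{q+1}(k))}g(\bs u^0).
\]
\item[(b)] \textbf{All times.} Choose any $\ell\ge1$ and $\mc J=\{\ell,2\ell,\ldots\}$. Then
\[
g(\bs u^t)\le2^{\,1-\mu t/(384\ell)}g(\bs u^0)\qquad\text{for all }t\ge1.
\]
If $k\ge2$ and $\ell\ge(\log_2k)/(q+1)$, at most $q$ rounds are held by time $k$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{pro:map}, these bounds pass to the KKT residual of $\bar{\bs u}^k$. The proof uses only nonexpansiveness and the error bound. It therefore applies to any nonexpansive map with a fixed point in a semi-inner-product space, including those in \cite{hprlp,luyang} with fixed parameters.

Our main result is that both trade-offs are optimal.

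\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $k\ge256$ and $q\ge0$. Consider any scheme, possibly randomized, that always holds at most $q$ rounds by time $k$. In each of the cases
\begin{enumerate}
\item[(a)] $\Lambda=L_{q+1}(k)$, with $t=k$,
\item[(b)] $\Lambda=1+(\log_2k)/(q+1)$, with a suitable $t\le k$,
\end{enumerate}
there are $\mu$ with $\mu t/\Lambda\ge c\sqrt k$ and a $\mu$-sharp instance of \eqref{eq:dop} such that
\[
\mb P\Big[g(\tilde{\bs u}^t)\ge2^{-C\mu t/\Lambda}g(\bs u^0)\Big]\ge\frac12.
\]
The instance has $N=2$, $f_i=0$, $\sigma=1$, $\bs u^0=\bs0$, $g(\bs u^0)>0$ and $p\le6(q+1)(k+1)$. Its error bound holds on all of $\mc U$, and $\|\mc R(\bs u)\|\ge g(\bs u)/4$ for all $\bs u$.
\end{theorem}

Since $\mu t/\Lambda\ge c\sqrt k$, a prefactor polynomial in $k$ and $1/\mu$ would not avoid these lower bounds.

\begin{corollary}\label{cor:rounds}
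Fix $\Gamma\ge1536$. Call a scheme \emph{tuned at time $t$} if, for every $\mu$ and every $\mu$-sharp instance, $g(\tilde{\bs u}^t)\le2^{1-\mu t/\Gamma}g(\bs u^0)$ with probability greater than $1/2$. As $k\to\infty$, the least number of rounds needed by time $k$ is
\begin{itemize}
\item $\log^*k+O(1)$ for a scheme tuned at time $k$;
\item $\Theta(\log k)$ for a scheme tuned at all times $t\le k$.
\end{itemize}
The implied constants depend only on $\Gamma$.
\end{corollary}

Without feedback, a scheme can still favor some values of $\mu$ over others. The next theorem describes all the possibilities, up to constants.

\begin{theorem}\label{thm:zero}
Let $E(k,\mu)\ge0$ be defined for integers $k\ge1$ and $\mu\in(0,1/8]$, and be nondecreasing in each argument. The following are equivalent.
\begin{enumerate}
\item[(i)] There are $c,C>0$ and a deterministic scheme without feedback such that $g(\tilde{\bs u}^k)\le Ce^{-cE(k,\mu)}g(\bs u^0)$ for all $k$, all $\mu\le1/8$ and all $\mu$-sharp instances.
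\item[(ii)] There is $B>0$ such that
\begin{equation}\label{eq:kraft}
\sum_{i:\ 8\le2^i\le8k}2^iE(k,2^{-i})\le Bk\qquad\text{for all }k\ge1.
\end{equation}
\end{enumerate}
When they hold, a predetermined sequence of Halpern epochs attains (i).
\end{theorem}

Thus, for these guarantees, no predetermined momentum or extrapolation rule improves on restarts by more than constants. For $\gamma\ge0$, the exponent $E=\mu k/\ln^\gamma(1/\mu)$ satisfies \eqref{eq:kraft} exactly when $\gamma>1$.

\begin{remark}[A prescribed accuracy]
Fix $H\ge1$, and let $E=H$ when $\mu k\ge H$ and $E=0$ otherwise. This exponent satisfies \eqref{eq:kraft}. A single relative accuracy $\epsilon$ chosen in advance can therefore be reached in $O(\mu^{-1}\log(2/\epsilon))$ steps without feedback, although the agents do not learn when they have reached it. Theorem~\ref{thm:lower} concerns convergence rates, where the accuracy to be delivered depends on the unknown $\mu$.
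\end{remark}

\begin{remark}[Affine problems]\label{rmk:affine}
If $\mc F$ is affine, one round suffices for a fixed budget. Query $\bs u^t=\mc F^t\bs u^0$ for $t<k$, hold a round, and report a point of least residual in their affine hull. This hull contains the result of $k-1$ Halpern steps with any restart period. Hence Theorem~\ref{thm:lower}(a) requires nonlinear instances when $q\ge1$.
\end{remark}

\subsection{An Efficient Implementation of lfHPR}

Let $\Delta=\bs u-\bar{\bs u}$, so that $g(\bs u)^2=4\|\Delta\|_{\mc M}^2$. All terms of \eqref{eq:M} at $\Delta$ are sums of local quantities, except possibly $\|\Delta\bs w\|^2$ and $\|\bs U\bs A^\top\Delta\bs z\|^2$. With $\bs s'=\bs U\bs w'$ and $\bar{\bs s}=\bs U\bar{\bs w}$, the updates \eqref{eq:step} give
\[
\|\Delta\bs w\|^2=\frac1{\sigma\lambda_U}\big\langle2\bar{\bs x}-\bs x+\sigma\bs A^\top\Delta\bs z,\ \bar{\bs s}-\bs s\big\rangle,\qquad
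\|\bs U\bs A^\top\Delta\bs z\|^2=\lambda_U\big\langle\bs A^\top\Delta\bs z,\ \bar{\bs s}-\bs s'\big\rangle.
\]
So each agent obtains its share of $g(\bs u)^2$ while evaluating $\mc F\bs u$. The round in phase $j$ is one network-wide sum of at most $j+1$ scalars per agent.

These scalars are available after the first step of the closing epoch, and the result is needed only at its end. Once $2^j$ exceeds twice the diameter of the graph, the sum can travel up and down a breadth-first tree along with the ordinary messages, and no agent has to wait for it.

\section{Worst-Case Instances}\label{sec:hard}

This section builds the instances for the lower bounds. The proofs of Lemma~\ref{lem:sum} and Proposition~\ref{pro:embed} are in Appendix~\ref{app:aux}.

\subsection{Linear Probes}

For $\kappa\ge1$, let $\nu_\kappa$ be the probability measure on $(-\kappa,\kappa)$ with density $1/(\pi\sqrt{\kappa^2-y^2})$. Put $\zeta(y)=y/(y-\mr i)$. For a real polynomial $P$, define
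\[
\|P\|_\kappa^2=\int|P(\zeta(y))|^2\,d\nu_\kappa(y).
\]
The next lemma says that one polynomial cannot decay at the rate $e^{-cn/\kappa}$ for many scales $\kappa$ at once.

\begin{lemma}[Sum rule]\label{lem:sum}
If $\deg P\le n$ and $P(1)=1$, then for every $K\ge1$,
\[
\sum_{\kappa\in\{1,2,4,\ldots\},\ \kappa\le K}\kappa\ln^-\|P\|_\kappa\le\pi(n+K).
\]
\end{lemma}

We realize these norms in finite dimension. Fix a horizon $k$. The Gauss quadrature rule with $k+1$ nodes for the measure $(1+y^2)^{-k}d\nu_\kappa$ has nodes $y_m\in(-\kappa,\kappa)$ and weights $\vartheta_m>0$, and is exact up to degree $2k+1$. On $\mb C^{k+1}$, viewed as a real Euclidean space, set
\[
V_\kappa=\operatorname{diag}(\zeta(y_m)),\qquad\psi_\kappa[m]=\big(\vartheta_m(1+y_m^2)^k\big)^{1/2}.
\]
If $\deg P\le k$, then $(1+y^2)^k|P(\zeta(y))|^2$ is a polynomial of degree at most $2k$. Therefore
\begin{equation}\label{eq:probe}
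\|P(V_\kappa)\psi_\kappa\|=\|P\|_\kappa\qquad(\deg P\le k),
\end{equation}
and in particular $\|\psi_\kappa\|=1$. Since $|\zeta|^2=y^2/(1+y^2)$, $|1-\zeta|^2=1/(1+y^2)$ and $\operatorname{Re}\zeta\ge0$, we have $\|I-V_\kappa\|\le1$, and $V=V_\kappa$ satisfies
\begin{equation}\label{eq:V}
\|V\|\le1-\frac1{4\kappa^2},\qquad\|(I\pm V)^{-1}\|\le2\kappa.
\end{equation}

\subsection{A Gated Cascade}\label{sec:cascade}

Let $k\ge256$ and $\eta=1/k$. A cascade with $q$ gates has parameters
\[
2=\kappa_0\le\kappa_1\le\dots\le\kappa_{q+1}=:\kappa\le k^{1/4},\qquad n_0,\ldots,n_q\in\{1,\ldots,k+1\}.
\]
Its variable is $\xi=(b_0,a_1,b_1,\ldots,a_q,b_q,a_{q+1})$, with \emph{probes} $a_j\in\mb C^{k+1}$ and \emph{chains} $b_j\in\mb R^{k+1}$. Define positive constants by $\beta_0=1$ and
\begin{equation}\label{eq:constants}
\alpha_j=\eta\beta_{j-1}(1-1/\kappa_{j-1})^{n_{j-1}-1},\qquad\tau_j=\alpha_je^{-n_j/\kappa_j},\qquad\beta_j=\eta^2\tau_j.
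\end{equation}
Here $\alpha_j$ is defined for $1\le j\le q+1$, and $\tau_j,\beta_j$ for $1\le j\le q$.

Let $S$ be the right shift on $\mb R^{k+1}$, let $\bs e_1$ be the first unit vector, and let $\Pi_\rho$ be the projection onto the ball of radius $\rho$ about the origin. The blocks of the cascade map $F$ are
\begin{equation}\label{eq:cascade}
\begin{aligned}
F_{b_0}(\xi)&=\tfrac12Sb_0+\bs e_1,\\
F_{a_j}(\xi)&=V_{\kappa_j}a_j+\eta\,b_{j-1}[n_{j-1}]\,(I-V_{\kappa_j})\psi_{\kappa_j},&&1\le j\le q+1,\\
F_{b_j}(\xi)&=\Pi_{\rho_j(\xi)}\big((1-1/\kappa_j)Sb_j+\beta_j\bs e_1\big),&&1\le j\le q,
\end{aligned}
\end{equation}
where
\[
\rho_j(\xi)=\eta\max\{0,\ \tau_j-\|a_j-\alpha_j\psi_{\kappa_j}\|\}.
\]
We say that gate $j$ is \emph{open} at $\xi$ if $\rho_j(\xi)>0$.

Shift chains are standard in oracle lower bounds; see, e.g., \cite{park}. Here chain $j$ gains a coordinate only when probe $j$ is accurate at the query point. Probe $j+1$ stays at zero, and so hides $\kappa_{j+1}$, until the chain has reached coordinate $n_j$.

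The map $F$ has the fixed point $\xi^*$ given by
\[
a_j^*=\alpha_j\psi_{\kappa_j},\qquad b_j^*[m]=\beta_j(1-1/\kappa_j)^{m-1}.
\]
Indeed, $\|b_j^*\|\le\beta_j\sqrt{\kappa_j}\le\eta\tau_j=\rho_j(\xi^*)$ for $j\ge1$, so the projections are inactive. Since $\tau_j<\alpha_j$, gate $j$ is closed when $a_j=0$. In particular, $\|F(0)\|=1$.

Collect the probes in $a$ and the chains in $b$. Then $F(a,b)=(Va,0)+G(a,b)$, where $V=\bigoplus_jV_{\kappa_j}$ satisfies \eqref{eq:V}. We have $\|\Pi_\rho y-\Pi_{\rho'}y'\|\le\|y-y'\|+|\rho-\rho'|$. Hence the increments of $G$ between any two points satisfy
\begin{equation}\label{eq:G}
\|\Delta G_a\|\le\eta\|\Delta b\|,\qquad\|\Delta G_b\|\le(1-1/\kappa)\|\Delta b\|+\eta\|\Delta a\|,\qquad\text{with }128\kappa^3\eta^2\le1.
\end{equation}

\subsection{Realization by Two Agents}

Take $N=2$, $W=\frac12\bs1\bs1^\top$, $m_i=1$, $A_i=0$, $f_i=0$, $\sigma=\lambda_U=\lambda_A^i=1$ and $\bs u^0=\bs0$. Only $r_1$ and $r_2$ remain to be chosen.

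\begin{proposition}\label{pro:embed}
Let $\kappa\ge2$, and let $F(a,b)=(Va,0)+G(a,b)$ act on a Euclidean space $X=X_a\times X_b$. Suppose that $V$ is linear, that \eqref{eq:V} and \eqref{eq:G} hold for some $\eta\ge0$, and that $F\xi^*=\xi^*$. Then there are proper closed convex functions $r_1,r_2$ on $X\times X$ with the following properties.
\begin{enumerate}
\item[(i)] The instance is $\mu$-sharp with $\mu=1/(4\kappa)$. The error bound and the inequality $g\le4\|\mc R\|$ hold on all of $\mc U$.
\item[(ii)] For any scheme, define $\xi^t$ and $\tilde\xi^t$ by \eqref{eq:scheme} with the same coefficients, with $F$ in place of $\mc F$, and with $\xi^0=0$. A round at time $t$ reveals nothing beyond $(\xi^s,F\xi^s)_{s<t}$. Moreover, $g(\bs u^0)=\sqrt2\|F(0)\|$ and
\[
g(\tilde{\bs u}^t)=\sqrt2\,\|\tilde\xi^t-F\tilde\xi^t\|\ge\sqrt2\,\mu\|\tilde\xi^t-\xi^*\|.
\]
\end{enumerate}
\end{proposition}

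\section{Conclusion}\label{sec:conclusion}

For schemes that combine dHPR steps linearly with a fixed penalty parameter, we determined up to absolute constants how the best linear rate under an unknown error bound depends on the number of feedback rounds. Matching well-tuned restarts takes $\log^*k+O(1)$ rounds for a budget of $k$ steps, and $\Theta(\log k)$ rounds at all steps up to $k$. The results are theoretical, and the constants have not been optimized. The lower bounds use general convex functions in a dimension that grows with $k$. The corresponding trade-offs for special classes such as linear programs, and for updates of the penalty parameter, remain open.

\appendix

\section{Proof of Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:epoch}, all iterates lie in $\mc B$, and the residual never exceeds its value at an earlier epoch boundary. This proves the claims at time $1$, since $g(\bs u^0)\le2R_0$.

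Consider a time $t\ge2$, with $t=k$ in part (a). Phase $j$ ends at time $2^{j+2}-2$. Thus the last completed phase $J$ satisfies
\[
2^J>t/8,\qquad J<\log_2t.
\]
Its closing epoch gives $g(\bs u^t)\le2R_0/2^J\le16R_0/t$.

Now let the instance be $\mu$-sharp. Define $i_j$ as in Line~7 for every phase, whether or not a round is held. Let $d_j$ be the value of $d$ during phase $j$, and put $d_j^+=d_j+i_j$. We claim that
\begin{equation}\label{eq:period}
2^{d_j^+}\le8/\mu.
\end{equation}
If $i_j\ge1$, then batch $i_j-1$ failed its test, and Lemma~\ref{lem:epoch} gives $2^{d_j^+-1}<4/\mu$. If $i_j=0$, then $d_j^+$ is zero or equals $d_{j'}^+$ for an earlier phase $j'$. So \eqref{eq:period} follows by induction.

Put $\chi_j=j-d_j^+$. Batch $i_j$ passes its test, so
\[
g(\bs u^t)\le2^{\,1-\omega_{i_j}2^{\chi_j}}g(\bs u^0)\qquad(j\le J).
\]
By \eqref{eq:period}, $2^{\chi_J}\ge\mu t/64$. It therefore suffices to find $j\le J$ with
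\begin{equation}\label{eq:goal}
\omega_{i_j}2^{\chi_j-\chi_J}\ge\frac1{6\ell}.
\end{equation}
This gives the exponent $\mu t/(384\ell)$, and in part (a) we have $\ell\le4L_{q+1}(k)$. We use the estimates
\begin{equation}\label{eq:omega}
\omega_i\ge\frac1{6\ell}\quad(i\le\ell),\qquad\omega_i\ge\frac\ell{4i^2}\quad(i>\ell).
\end{equation}
Also, if $j'$ is the last phase in $\mc J$ before $j$, then $d_j=d_{j'}^+$, and so
\begin{equation}\label{eq:chi}
\chi_{j'}-\chi_j=i_j-(j-j').
\end{equation}

\emph{Part (b).} Start at $j=J$. As long as $i_j>\ell$, move to the last phase $j'\in\mc J$ before $j$. It exists because $j\ge i_j>\ell$, and it satisfies $j-j'\le\ell$. Each move increases $\chi_j$, by \eqref{eq:chi}. The process stops at a phase with $i_j\le\ell$, and this phase satisfies \eqref{eq:goal}. The number of rounds by time $k$ is less than $(\log_2k)/\ell\le q+1$.

\emph{Part (a).} Suppose that \eqref{eq:goal} fails for all $j\le J$. Put $j_0=\max\{0,J-q\}$. Downward induction with \eqref{eq:omega} and \eqref{eq:chi} gives $\chi_j\ge\chi_J$ and $i_j>\ell$ for $j_0\le j\le J$. Since $i_0=0$, this forces $j_0=J-q>0$.

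For $j_0<j\le J$, we have $\chi_{j-1}-\chi_J\ge i_j-1$. The failure of \eqref{eq:goal} at $j-1$ then gives
\[
\frac\ell{4i_{j-1}^2}\,2^{i_j-1}<\frac1{6\ell},\qquad\text{and hence}\qquad i_j<1+2\log_2(i_{j-1}/\ell).
\]
We have $i_{j_0}\le J\le L_1(k)$ and $\ell\ge3$. By induction, $i_{j_0+m}\le3L_{m+1}(k)$ for $0\le m\le q$. Taking $m=q$ gives $i_J\le\ell$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use cascades realized by Proposition~\ref{pro:embed}. Thus $\mu=1/(4\kappa)$ and
\begin{equation}\label{eq:ratio}
g(\tilde{\bs u}^t)/g(\bs u^0)\ge\mu\|\tilde\xi^t-\xi^*\|.
\end{equation}
We draw the cascade from a finite family of a common dimension and prove the bound with probability at least $1/2$ for each fixed seed. By averaging, some member of the family then satisfies the bound with probability at least $1/2$ over the seed. So we may assume that the scheme is deterministic.

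\medskip
\noindent\textbf{Step 1: three properties of the cascade.}

\emph{(P1) Chains.} For $j\ge1$, suppose that gate $j$ is open at exactly $m$ of the points $\xi^s$, $s<t$. Then $b_j^t$ is supported on its first $m$ coordinates. Indeed, a closed gate returns zero, and an open gate extends the support by at most one coordinate. Likewise, $b_0^t$ and $\tilde b_0^t$ are supported on their first $t$ coordinates.

\emph{(P2) Hidden blocks.} The blocks of $F(\xi)$ up to $b_j$ depend only on the blocks of $\xi$ up to $b_j$, and do not involve $\kappa_{j+1},\ldots,\kappa_{q+1}$. If $b_j[n_j]=0$ and all blocks of $\xi$ after $b_j$ vanish, then all blocks of $F(\xi)$ after $b_j$ vanish.

\emph{(P3) Probes.} Fix $\kappa_0,\ldots,\kappa_{j-1}$, the numbers $n_i$, and the coefficients up to time $t\le k$. Then
\begin{equation}\label{eq:poly}
\|a_j^t-a_j^*\|=\alpha_j\|P_t\|_{\kappa_j},\qquad\deg P_t\le t,\qquad P_t(1)=1,
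\end{equation}
where neither $\alpha_j$ nor $P_t$ depends on $\kappa_j,\ldots,\kappa_{q+1}$. To see this, note that the numbers $\gamma_s=\eta b_{j-1}^s[n_{j-1}]$ are fixed, by (P2). By \eqref{eq:cascade},
\[
a_j^t=-\sum_{s<t}h_{t,s}(I-V_{\kappa_j})(a_j^s-\gamma_s\psi_{\kappa_j}).
\]
Hence $a_j^*-a_j^t=\alpha_jP_t(V_{\kappa_j})\psi_{\kappa_j}$, where
\[
P_t(z)=1+(1-z)\sum_{s<t}h_{t,s}\big(1-\gamma_s/\alpha_j-P_s(z)\big).
\]
Now apply \eqref{eq:probe}. The same argument applies to the reported point.

\medskip
\noindent\textbf{Step 2: the case $\Lambda<64$.}

Take the cascade with no gates, $\kappa_1=2$ and $n_0=k+1$. By (P1), $\tilde b_0^k[k+1]=0$, whereas $b_0^*[k+1]=2^{-k}$. Thus \eqref{eq:ratio} is at least $2^{-k}/8$ at $t=k$, with $\mu=1/8$. This proves both parts when $\Lambda<64$. From now on, assume $\Lambda\ge64$.

\medskip
\noindent\textbf{Step 3: the distribution for part (a).}

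Set $\ell_0=k$ and $\ell_{j+1}=\lfloor\frac1{16}\log_2\ell_j\rfloor$ for $0\le j\le q$. Then $\ell_j\ge L_j(k)/32\ge2$ for all $j\le q+1$. Indeed, the induction step is
\[
\ell_{j+1}\ge\frac{L_{j+1}(k)-5}{16}-1\ge\frac{L_{j+1}(k)}{32},
\]
which holds because $L_{j+1}(k)\ge\Lambda\ge64$. Moreover,
\begin{equation}\label{eq:tower}
\ell_j\ge2^{16\ell_{j+1}}\ge2\ell_{j+1},
\end{equation}
so the $\ell_j$ are distinct and $q\le\log_2k$.

Let $n_0=1$, and let $n_j=\lceil k\ell_j^{-1/4}\rceil$ for $1\le j\le q$. For $1\le j\le q+1$, draw $I_j$ independently and uniformly from $\{1,\ldots,\ell_j\}$, and set $\kappa_j=2^{I_j}\kappa_{j-1}$. By \eqref{eq:tower},
\begin{equation}\label{eq:spread}
\kappa/\kappa_j\le2^{2\ell_{j+1}}\le\ell_j^{1/8}\qquad(0\le j\le q).
\end{equation}
In particular, $\kappa\le2k^{1/8}\le k^{1/4}$, so the cascade is well defined.

Next we bound the size of the last probe. We have $\alpha_1=\eta$ and $1-1/\kappa_j\ge e^{-2/\kappa_j}$. Thus \eqref{eq:constants} gives $\alpha_{j+1}\ge\eta^3e^{-3n_j/\kappa_j}\alpha_j$. By \eqref{eq:tower} and \eqref{eq:spread},
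\[
\sum_{j=1}^q\frac{3n_j}{\kappa_j}\le\frac{6k}\kappa\sum_{j=1}^q\ell_j^{-1/8}\le\frac{6k}\kappa\sum_{j=1}^q4^{-\ell_{j+1}}\le\frac{8k}\kappa4^{-\ell_{q+1}}\le\frac{2k}{\kappa\ell_{q+1}}.
\]
Therefore
\begin{equation}\label{eq:alpha}
\alpha_{q+1}\ge k^{-(3q+1)}\exp\Big(-\frac{2k}{\kappa\ell_{q+1}}\Big).
\end{equation}

\medskip
\noindent\textbf{Step 4: elimination of the rounds.}

Let $t_j$ be the time of round $j$. Put $t_j=k$ if fewer than $j$ rounds are held by time $k$. Let $\mc E_j$ be the event that, for each $1\le i\le j$, gate $i$ is open at fewer than $n_i$ of the points $\xi^t$, $t<t_i$. The event $\mc E_0$ always holds.

On $\mc E_j$ with $j\ge1$, (P1) gives $b_j^t[n_j]=0$ for $t<t_j$. By (P2) and induction on $t$, all blocks of $\xi^t$ and $F\xi^t$ after $b_j$ vanish for $t<t_j$. Now change $\kappa_{j+1},\ldots,\kappa_{q+1}$. By (P2), the value of $F$ at each of these query points is unchanged. A second induction on $t$ shows that the scheme makes the same decisions and the same queries before $t_j$. Hence $\mc E_j$ is determined by $\kappa_1,\ldots,\kappa_j$. On this event, so is everything revealed in the first $j$ rounds.

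Let $1\le j\le q$, and condition on values of $\kappa_1,\ldots,\kappa_{j-1}$ for which $\mc E_{j-1}$ holds. Then $t_j$ and the coefficients at all times $t<t_j$ are fixed, while $\kappa_j$ is uniform on $\ell_j$ powers of two, each at most $k$. By (P3), gate $j$ is open at $\xi^t$, $t<t_j$, exactly when
\[
\kappa_j\ln^-\|P_t\|_{\kappa_j}>n_j,
\]
where $P_t$ does not depend on $\kappa_j$. By Lemma~\ref{lem:sum}, the left side has mean at most $2\pi k/\ell_j$. So the gate is open at $\xi^t$ with probability at most $2\pi k/(\ell_jn_j)$. Summing over $t<t_j$ and applying Markov's inequality again,
\[
\mb P[\mc E_{j-1}\setminus\mc E_j]\le\frac{2\pi k^2}{\ell_jn_j^2}\le\frac{2\pi}{\sqrt{\ell_j}}\le2\pi\cdot256^{-\ell_{j+1}}.
\]
Consequently, $\mb P[\mc E_q]\ge1-2\pi/255>3/4$.

\medskip
\noindent\textbf{Step 5: conclusion of part (a).}

Condition on values of $\kappa_1,\ldots,\kappa_q$ for which $\mc E_q$ holds. No further round is available, so all coefficients up to time $k$ are fixed. By (P3), the error of the reported point in the last probe is $\alpha_{q+1}\|P\|_\kappa$, where $P$ does not depend on $\kappa=\kappa_{q+1}$. Lemma~\ref{lem:sum} and Markov's inequality give
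\[
\kappa\ln^-\|P\|_\kappa\le8\pi k/\ell_{q+1}
\]
with conditional probability at least $3/4$. Combining this with \eqref{eq:ratio} and \eqref{eq:alpha}, we obtain, with probability at least $9/16$,
\[
\frac{g(\tilde{\bs u}^k)}{g(\bs u^0)}\ge\mu k^{-(3q+1)}\exp\Big(-\frac{(2+8\pi)k}{\kappa\ell_{q+1}}\Big).
\]
Here $k/(\kappa\ell_{q+1})\le128\mu k/\Lambda$. Also, $\mu k/\Lambda\ge k^{3/4}/(4\log_2k)\ge c\sqrt k$. The prefactor is $\exp(-O(\log^2k))$, so it is absorbed by increasing $C$. This proves (a).

\medskip
\noindent\textbf{Step 6: part (b).}

Put $\ell=\lfloor(\log_2k)/(32(q+1))\rfloor$. Since $\Lambda\ge64$, we have $\ell\ge1$ and $\Lambda\le65\ell$. Define
\[
T_m=\lceil\sqrt k\,\rceil4^{\ell m},\qquad0\le m\le4(q+1).
\]
All these times are at most $\lceil\sqrt k\,\rceil k^{1/4}\le k$. Draw $m$ uniformly from $\{0,\ldots,4q+3\}$, and independently draw $I$ uniformly from $\{1,\ldots,\ell\}$. Use the cascade with no gates, $n_0=T_m$ and $\kappa=2^{I+1}\le k^{1/4}$. Let $t=T_{m+1}$.

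Compare this run with the run on the cascade of Step~2, which does not depend on $m$ or $I$. With probability at least $3/4$, that reference run holds no round in $(T_m,T_{m+1}]$. Fix such an $m$. By (P1) and (P2), the two runs have the same queries and answers at all times before $T_m$. They therefore hold the same rounds up to time $T_m$, with the same outcomes. Subsequent decisions depend only on these outcomes, so neither run holds a round in $(T_m,t]$. Thus the coefficients up to time $t$ do not depend on $I$.

By (P3) and Lemma~\ref{lem:sum}, with $K=2^{\ell+1}\le t$, the error of $\tilde\xi^t$ in the probe is at least $\alpha_1\exp(-8\pi t/(\kappa\ell))$ with conditional probability at least $3/4$. Here $\alpha_1\ge2^{-T_m}/k$, and
\[
\sqrt k\le T_m=t4^{-\ell}\le\frac t{\kappa\ell}\le\frac{260\mu t}\Lambda.
\]
So, with probability at least $9/16$, the ratio \eqref{eq:ratio} is at least
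\[
(\mu/k)\exp\big(-260(1+8\pi)\mu t/\Lambda\big).
\]
The prefactor is absorbed as before. This proves (b).\qed

\subsection{Proof of Corollary~\ref{cor:rounds}}

For sufficiency, use Theorem~\ref{thm:upper}(a) with $q=\log^*k$, and Theorem~\ref{thm:upper}(b) with $\ell=1$.

For necessity, apply Theorem~\ref{thm:lower} to a tuned scheme. The events in the upper and lower bounds intersect, so $\mu t/\Gamma\le1+C\mu t/\Lambda$. Since $\mu t/\Lambda\ge c$, we obtain $\Lambda\le C'\Gamma$ with an absolute constant $C'$. In case (a), this gives $\log^*k\le q+1+\log^*(C'\Gamma)$. In case (b), it gives $q+1\ge(\log_2k)/(C'\Gamma)$.\qed

\subsection{Proof of Theorem~\ref{thm:zero}}

\emph{(i) implies (ii).} Fix $k$. For each power of two $\kappa\in[2,2k]$, apply Proposition~\ref{pro:embed} to $F(a)=V_\kappa a+\psi_\kappa$, with $X_b=\{0\}$ and $\eta=0$. The residuals are $\xi^t-F\xi^t=-P_t(V_\kappa)\psi_\kappa$, where
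\[
P_t(z)=1-(1-z)\sum_{s<t}h_{t,s}P_s(z).
\]
The reported point has the same form. Hence $g(\tilde{\bs u}^k)/g(\bs u^0)=\|P\|_\kappa$ for a single polynomial $P$ with $\deg P\le k$ and $P(1)=1$. By (i),
\[
cE\big(k,1/(4\kappa)\big)\le\ln^+C+\ln^-\|P\|_\kappa.
\]
Multiply by $4\kappa$ and sum over $\kappa$. Lemma~\ref{lem:sum} gives \eqref{eq:kraft} with $B=(16\ln^+C+12\pi)/c$.

\emph{(ii) implies (i).} In phase $j=0,1,\ldots$, put $K=2^{j+2}$. For each $i$ with $8\le2^i\le8K$, run $\lfloor E(K,2^{-i})/(32B)\rfloor$ epochs of length $2^{i+3}$. By \eqref{eq:kraft}, this takes at most $2^j$ steps. If necessary, add one epoch to make the total exactly $2^j$.

At time $k$, the last completed phase has $K\ge k$. Choose $i$ with $2^{-i-1}<\mu\le2^{-i}$. If $2^i\le8K$, then each epoch of length $2^{i+3}\ge4/\mu$ at least halves the residual. The monotonicity of $E$ gives
\[
g(\bs u^k)\le2^{\,1-E(k,\mu)/(32B)}g(\bs u^0).
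\]
If $2^i>8K$, then $E(k,\mu)\le E(K,1/(8K))\le B/8$. The same bound then follows from $g(\bs u^k)\le g(\bs u^0)$.\qed

\section{Proof of Auxiliary Results}\label{app:aux}

\subsection{Proof of Proposition~\ref{pro:map}}

Let $\Delta=\bs u-\bar{\bs u}$, and let $\bs\lambda_A$ be the block diagonal matrix with blocks $\lambda_A^iI$. From \eqref{eq:step} and \eqref{eq:M},
\[
\mc M\Delta=\big(\sigma\bs\lambda_A\Delta\bs z-\bs A\Delta\bs x-\sigma\bs A\bs U(\bs w'-\bs w),\ \ -\bs U\bar{\bs x},\ \ \bs0,\ \ \bs A^\top\bar{\bs z}+\bs U\bar{\bs w}+\bar{\bs v}\big).
\]
The optimality conditions of the two proximal steps show that $\mc M\Delta\in\mc K\bar{\bs u}$. Since $\mc K$ is monotone, the map $\bs u\mapsto\bar{\bs u}$ is firmly nonexpansive in $\|\cdot\|_{\mc M}$. Hence $\mc F$ is nonexpansive. Substitution in \eqref{eq:step} shows that KKT points are fixed.

If $e\in\partial f^*(\bs z)-\bs A\bs x$, then $\bs z=\prox_{f^*}(\bs z+\bs A\bs x+e)$. By Moreau's identity, the first block of $\mc R(\bs u)$ is $\bs z-\prox_{f^*}(\bs z+\bs A\bs x)$, whose norm is at most $\|e\|$. The third block is treated in the same way. Therefore
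\[
\|\mc R(\bar{\bs u})\|\le\|\mc M\Delta\|\le\|\mc M\|^{1/2}\|\Delta\|_{\mc M}=\tfrac12\|\mc M\|^{1/2}g(\bs u).
\]
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:epoch}}

All norms and inner products here are those of $\mc M$. Induction in \eqref{eq:halpern} gives $\|\bs y^n-\bs u^*\|\le\|\bs y^0-\bs u^*\|$ for $\bs u^*\in\mc U^*$. Hence $\bs y^n\in\mc B$.

We use the standard potential argument \cite{diakonikolas,park}. Put $e_n=\bs y^n-\mc F\bs y^n$ and $\delta_n=\bs y^n-\bs y^0$. Then $(n+2)\delta_{n+1}=(n+1)(\delta_n-e_n)$, so
\[
\delta_{n+1}-\delta_n=-\frac{\delta_{n+1}}{n+1}-e_n=-\frac{\delta_n+(n+1)e_n}{n+2}.
\]
Nonexpansiveness gives $\langle e_{n+1}-e_n,\delta_{n+1}-\delta_n\rangle\ge\frac12\|e_{n+1}-e_n\|^2$. Pair $e_{n+1}$ with the first expression above and $e_n$ with the second, and multiply by $(n+1)(n+2)$. It follows that
\[
\tfrac12n(n+1)\|e_n\|^2+(n+1)\langle e_n,\delta_n\rangle
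\]
is nonincreasing. It vanishes at $n=0$, and therefore
\begin{equation}\label{eq:potential}
\tfrac n2\|e_n\|^2\le-\langle e_n,\delta_n\rangle.
\end{equation}
Adding $\frac12\|e_n\|^2\le\langle e_n,\bs y^n-\bs u^*\rangle$ yields $\|e_n\|\le2\|\bs y^0-\bs u^*\|/(n+1)$.

Next, $\|\delta_{n+1}\|=\frac{n+1}{n+2}\|\mc F\bs y^n-\bs y^0\|\le\frac{n+1}{n+2}(\|\delta_n\|+\|e_0\|)$. By induction, $\|\delta_n\|\le\frac n2\|e_0\|$. Together with \eqref{eq:potential}, this gives $\|e_n\|\le\|e_0\|$.\qed

\subsection{Proof of Lemma~\ref{lem:sum}}

Put $Y(y)=|P(\zeta(y))|$. Then $Y(y)=|Q(y)|/|y-\mr i|^n$, where $Q(y)=(y-\mr i)^nP(\zeta(y))$. This is a monic polynomial of degree $n$, because $P(1)=1$.

Every $z\in\mb C$ can be written as $z=\frac\kappa2(\lambda+1/\lambda)$ with $|\lambda|\ge1$. The substitution $y=\kappa\cos\theta$ and Jensen's formula give
\[
\int\ln|y-z|\,d\nu_\kappa(y)=\ln(\kappa|\lambda|/2)\ge\ln(\kappa/2).
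\]
For $z=\mr i$, we have $\ln|\lambda|=\operatorname{arsinh}(1/\kappa)\le1/\kappa$. Factoring $Q$, we obtain
\begin{equation}\label{eq:jensen}
\int\ln Y\,d\nu_\kappa\ge-n/\kappa.
\end{equation}

Let $\bar\kappa\le K$ be the largest power of two with $\|P\|_{\bar\kappa}<1$. If there is none, the sum in the lemma is zero. Since $\ln^+Y\le Y^2/2$, inequality \eqref{eq:jensen} gives $\int\ln^-Y\,d\nu_{\bar\kappa}\le n/\bar\kappa+1/2$. The density of $\nu_{\bar\kappa}$ is at least $1/(\pi\bar\kappa)$, so
\[
\int_{-\bar\kappa}^{\bar\kappa}\ln^-Y\,dy\le\pi n+\pi\bar\kappa/2.
\]

For powers of two $\kappa\le\bar\kappa$, the sets $\Omega_\kappa=\{y:\kappa/2<|y|\le\kappa\}$ are disjoint and have length $\kappa$. The mean of $Y^2$ on $\Omega_\kappa$ is at most $\pi\|P\|_\kappa^2$. Jensen's inequality and $\ln^-Y\ge0$ yield
\[
\kappa\ln^-\|P\|_\kappa\le\int_{\Omega_\kappa}\ln^-Y\,dy+\frac\kappa2\ln\pi.
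\]
Summing over $\kappa\le\bar\kappa$ gives at most $\pi n+(\pi/2+\ln\pi)\bar\kappa\le\pi(n+K)$.\qed

\subsection{Proof of Proposition~\ref{pro:embed}}

\noindent\textbf{Step 1: from nonexpansive maps to gradients.}

For every nonexpansive $H:X\to X$, there is a nonexpansive gradient field $R_H$ on $X\times X$ with
\[
R_H(\xi,0)=(0,H\xi).
\]
To prove this, put $Q(\xi,\xi')=\frac12(\|\xi\|^2-\|\xi'\|^2)$ and $Z=\{\frac12(\xi,H\xi):\xi\in X\}$. Define
\[
\varphi(y)=\sup_{z\in Z}\{Q(z)+\langle\nabla Q(z),y-z\rangle\}=\sup_{z\in Z}\{Q(y)-Q(y-z)\}.
\]
This is Fitzpatrick's function \cite{fitzpatrick} in rotated coordinates. It is closed and convex. Since $H$ is nonexpansive, $Q(y-z)\ge0$ for $y,z\in Z$. Hence $\varphi(z)=Q(z)$ and $\nabla Q(z)\in\partial\varphi(z)$ on $Z$. For $z=\frac12(\xi,H\xi)$, we have $z+\nabla Q(z)=(\xi,0)$, so $\prox_\varphi(\xi,0)=z$. Thus $R_H=2\prox_\varphi-I$ has the required properties.

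\medskip
\noindent\textbf{Step 2: a weighted extension of $F$.}

Put $\delta=1/(2\kappa)$ and $\varepsilon=\delta^2/16$. On any product of copies of $X$, let $D$ multiply the $a$-components by $\varepsilon$ and the $b$-components by $1-\delta$. By \eqref{eq:G}, $\eta^2\le\varepsilon\delta$. The Cauchy--Schwarz inequality gives
\[
\|\Delta G_b\|^2\le(1-\delta)\big((1-2\delta)\|\Delta b\|^2+\eta^2\|\Delta a\|^2/\delta\big).
\]
Together with $\|\Delta G_a\|^2/\varepsilon\le\delta\|\Delta b\|^2$, this shows that $\|\Delta G\|_{D^{-1}}\le\|\Delta\xi\|_D$. Thus $H(\xi)=D^{-1/2}G(D^{-1/2}\xi)$ is nonexpansive.

Extend $V$ by zero on $X_b$, and let $\Sigma$ swap the two factors of $X\times X$. Define
\[
R_1(\xi,\xi')=(V^\top\xi',V\xi)+D^{1/2}R_H\big(D^{1/2}(\xi,\xi')\big),\qquad R_2=\Sigma R_1\Sigma.
\]
Both maps are gradient fields, and $R_1(\xi,0)=(0,F\xi)$. Set
\[
\Phi(\phi_1,\phi_2)=(R_2\phi_2,R_1\phi_1),\qquad\mc I\xi=\big((\xi,0),(0,\xi)\big).
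\]
Then $\Phi(\mc I\xi)=\mc I(F\xi)$. In particular, $\phi^*=\mc I\xi^*$ is a fixed point of $\Phi$.

\medskip
\noindent\textbf{Step 3: nonexpansiveness and the error bound.}

Write $\Phi=\bs V+\bs G$, where $\bs V$ collects the terms containing $V$ and $V^\top$. This linear map acts only on the $a$-components. There it is orthogonally similar to $V\oplus(-V)\oplus V^\top\oplus(-V^\top)$. By \eqref{eq:V},
\[
\|\bs V\|\le1-\varepsilon,\qquad\|(I-\bs V)y_a\|\ge\delta\|y_a\|.
\]
For two points with difference $\Delta$, the remaining part satisfies $\|\Delta\bs G\|_{D^{-1}}\le\|\Delta\|_D$. Hence, for every $y$,
\[
\langle y,\Delta\Phi\rangle\le(1-\varepsilon)\|y_a\|\|\Delta_a\|+\|y\|_D\|\Delta\|_D\le\|y\|\|\Delta\|.
\]
The last step is the Cauchy--Schwarz inequality, using $(1-\varepsilon)\|y_a\|^2+\|y\|_D^2\le\|y\|^2$. So $\Phi$, $R_1$ and $R_2$ are nonexpansive.

The weighted bound also gives $\|\Delta\bs G_a\|\le\sqrt\varepsilon\|\Delta\|$ and $\|\Delta\bs G_b\|\le(1-\delta)\|\Delta_b\|+\sqrt\varepsilon\|\Delta\|$. Thus $e=\Delta-\Delta\Phi$ satisfies
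\[
\delta\|\Delta_a\|\le\|e_a\|+\sqrt\varepsilon\|\Delta\|,\qquad\delta\|\Delta_b\|\le\|e_b\|+\sqrt\varepsilon\|\Delta\|.
\]
It follows that $\|e\|\ge(\delta-\sqrt{2\varepsilon})\|\Delta\|\ge\frac\delta2\|\Delta\|$. Taking $\phi^*$ as one of the two points, we obtain
\begin{equation}\label{eq:sharp}
\|\phi-\Phi\phi\|\ge\mu\|\phi-\phi^*\|\qquad\text{for all }\phi.
\end{equation}

\medskip
\noindent\textbf{Step 4: the two-agent problem.}

By Moreau's theorem \cite{moreau}, a nonexpansive map that is the gradient of a convex function is the proximal mapping of a proper closed convex function. Each map $(I+R_i)/2$ is a monotone nonexpansive gradient field. We can therefore choose $r_i$ with $2\prox_{r_i}-I=R_i$.

For our parameters, $\bs U$ is an orthogonal projection, and $I-2\bs U$ swaps the two agents. Equations \eqref{eq:step} and \eqref{eq:M} reduce to
\begin{gather*}
\phi(\bs u)=\bs x-\bs U\bs w,\qquad\bar{\bs z}=\bs0,\qquad\bar{\bs w}=\bs w+\bs U(2\bar{\bs x}-\bs x),\\
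\|\bs u\|_{\mc M}^2=\|\phi(\bs u)\|^2+\|\bs z\|^2+\|(I-\bs U)\bs w\|^2.
\end{gather*}
Writing $\phi=\phi(\bs u)$, we deduce
\begin{equation}\label{eq:intertwine}
\phi(\mc F\bs u)=(I-2\bs U)(2\bar{\bs x}-\phi)=\Phi\phi,\qquad g(\bs u)^2=\|\phi-\Phi\phi\|^2+4\|\bs z\|^2.
\end{equation}

The equation $\Phi\phi^*=\phi^*$ says that $\prox_r(\phi^*)=(I-\bs U)\phi^*$. Hence, for any $\bs w$, a KKT point is given by
\[
\bs z^*=\bs0,\qquad\bs w^*=(I-\bs U)\bs w-\bs U\phi^*,\qquad\bs v^*=\bs U\phi^*,\qquad\bs x^*=(I-\bs U)\phi^*.
\]
Its squared $\mc M$-distance from $\bs u$ is $\|\phi-\phi^*\|^2+\|\bs z\|^2$. The global error bound now follows from \eqref{eq:sharp} and \eqref{eq:intertwine}.

Also, $\phi-\Phi\phi=2(I-2\bs U)(\bs x-\bar{\bs x})+2\bs U\bs x$, and
\[
\|\bs x-\bar{\bs x}\|\le\|\bs x-\prox_r(\bs x+\bs v)\|+\|\bs U\bs w+\bs v\|.
\]
So $g(\bs u)$ is at most twice the sum of the norms of the four blocks of $\mc R(\bs u)$. This gives $g\le4\|\mc R\|$ and proves (i).

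Finally, $\phi(\cdot)$ is linear. By \eqref{eq:intertwine} and induction, $\bs z^t=\bs0$ and $\phi(\bs u^t)=\mc I\xi^t$, and likewise for the reported points. The vector $\mc F\bs u^t$ is a fixed linear function of $\bs u^t$ and
\[
\prox_r(\mc I\xi^t)=\tfrac12\big((\xi^t,F\xi^t),(F\xi^t,\xi^t)\big).
\]
The matrix $\mc M$ does not depend on $F$. Thus the pairs $(\xi^s,F\xi^s)$ and the scheme's own coefficients determine everything that a round reveals. The residual formulas in (ii) follow from \eqref{eq:sharp}, \eqref{eq:intertwine} and $\|\mc I\xi\|=\sqrt2\|\xi\|$.\qed

\end{document}
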